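# Turnover and Treatment Evaluation at the Intensive Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what conditional monotonicity of sample selection implies when it is imposed in every period of a panel. The usual trimming bounds are then generally no longer sharp. We characterize the joint identified set and bound its width in terms of turnover, the number of selection spells per period. Transitory outcome noise moves each endpoint for the pooled intensive margin effect by at most an explicit multiple of the square root of turnover. The constant is asymptotically best possible for every noise distribution with finite variance. In a Gaussian benchmark, the identified set shrinks to a point if and only if an identified entropy rate vanishes, even when no period-by-period interval shrinks. Conditional monotonicity also becomes refutable, exactly when some pair of periods admits all four selection patterns. An outer bound with two more parameters than conventional trimming obeys a similar turnover inequality and permits inference with arbitrary bounded threshold estimates.

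**Keywords:** Lee bounds; Maximal inequalities; Panel data; Partial identification; Sample selection

**JEL classification:** C14, C21, C23

## 1 Introduction

This paper studies bounds on treatment effects when a selectively observed outcome is recorded repeatedly for the same units. Wages after job training are the leading example. Following Lee (2009), researchers assume that treatment moves selection in one direction, trim the arm with the higher selection rate, and repeat the calculation at each date. Heiler, Kaufmann and Veliyev (2024), henceforth HKV, let the direction depend on covariates and allow a population whose selection is indifferent to treatment. Their Job Corps data cover 208 weeks, and each week is analyzed separately.

We ask what these weekly assumptions imply together. Each weekly upper bound supposes that the compliers are that week's lowest earners. If earnings ranks fluctuate, attaining all the bounds requires the compliers to change from week to week. Without treatment, these people would move in and out of work just as often. The control group reveals how often people do so. Turnover therefore limits selection bias.

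Our main result makes this limit exact. Suppose for now that treatment raises selection throughout. Let $\ell$ be the treated selection rate, $p\ell$ the control selection rate, and $k$ the expected number of control spells per period. Transitory noise of scale $\sigma$ moves each endpoint for the pooled intensive margin effect by at most

$$
\frac{\sigma\sqrt{2k\ell\,\omega(p)}}{p\ell},\qquad
\omega(p)=\inf_{z\in\mathbb R}\Big\{pz+\frac{z}{e^z-1}\Big\}.
$$

For sub-Gaussian noise, this holds in panels of every length. When spells are long and numerous, it is the exact asymptotic worst case for every iid noise distribution with variance $\sigma^2$. The period-by-period correction, in contrast, does not depend on $k$. The researcher need not know which part of the outcome is noise.

We also give a converse. Under Gaussian noise, the identified set collapses if and only if no compatible model leaves a positive entropy rate in the always-taker history, given either arm's history. For Markov selection, its width has exact order $\sqrt k$.

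Histories also change the status of the assumption. With one period, or with permanent attrition, conditional monotonicity cannot be refuted. With both entry and exit it can. Indifference, which causes irregularity in HKV, now helps identification: selection status in an indifferent period is a valid covariate for every other period.

Section 2 reviews related work. Section 3 presents the model and its testable content. Section 4 derives the identified set, and Section 5 contains the main results on its width. Section 6 treats inference, Section 7 compares the findings with HKV, and Section 8 concludes. Proofs are in the Appendix.

## 2 Literature

Trimming bounds go back to Horowitz and Manski (1995), Zhang and Rubin (2003) and Lee (2009). Semenova (2025) develops them under conditional monotonicity. HKV cover all principal strata and characterize when the bounds are regular. Vector and function-valued outcomes are treated in the 2021 version of Semenova's paper and by Kurisu, Okamoto and Otsu (2026). Both work with a single selection indicator, so turnover plays no role.

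The closest use of selection at other dates is in work on truncation by death. Yang and Small (2016) and Yang and Ding (2018) tighten bounds with additional survival information. That idea is theirs. We allow units to leave and return, and we study how the width depends on the frequency of these moves.

Kwon and Roth (2024) and Kroft, Mourifié and Vayalinkal (2024) optimize over response types for multivalued mediators and selection states. The former include coordinatewise monotonicity. Semenova, Khandamiryan and Korobka (2026) study efficient estimation with general response types. Ji, Lei and Spector (2023) obtain bounds from optimal transport duality and show that estimated dual variables preserve validity. Our Propositions 4.1 and 6.1 adapt their approach. We are not aware of counterparts to the results in Section 5.

Several probabilistic ingredients are known. Theorem 3.1 uses Strassen (1965) and the four-pattern condition of Buneman (1971). The maximum in Lemma A.1 is an upward truncated variation (Łochowski, 2011). Its Brownian growth rate is the loss rate of a process regulated at two barriers (Harrison, 1985). The factor $\sqrt2$ for one spell appears in the martingale drawdown inequality of Dubins, Gilat and Meilijson (2009). The upper bound in Theorem 5.3 uses the entropy argument of Russo and Zou (2016). Its conclusion parallels the disjointness of zero-entropy and independent processes (Furstenberg, 1967). The lower bound uses a Knothe–Rosenblatt coupling.

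## 3 Model and Monotonicity

Let $D\in\{0,1\}$ be a treatment assigned once and $X$ a vector of baseline covariates. For $d\in\{0,1\}$, let $S(d)\in\{0,1\}^T$ be the potential selection history and $Y(d)\in\mathbb R^T$ the potential outcomes. Products of vectors are coordinatewise. We observe $W=(X,D,S,SY)$, where $S=S(D)$ and $Y=Y(D)$.

**Assumption 3.1 (Conditional Independence).** *$D$ is independent of $(S(0),S(1),Y(0),Y(1))$ given $X$. Moreover, $m(X)=P(D=1\mid X)\in(0,1)$, and each $S_t(d)Y_t(d)$ is integrable.*

**Assumption 3.2 (Conditional Monotonicity in Every Period).** *For each $t$ and almost every $x$, either $P(S_t(1)\ge S_t(0)\mid X=x)=1$ or $P(S_t(1)\le S_t(0)\mid X=x)=1$.*

The direction may depend on both $t$ and $x$. A *compatible model* is a joint law that satisfies both assumptions and generates the distribution of $W$.

Let $\mu_d(\cdot\mid x)$ be the identified law of $S(d)$ given $X=x$. Write $s_t(d,x)=E[S_t(d)\mid X=x]$ and $\Delta_t(x)=s_t(1,x)-s_t(0,x)$, and define

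$$
\mathcal T_1(x)=\{t:\Delta_t(x)>0\},\qquad \mathcal T_0(x)=\{t:\Delta_t(x)<0\}.
$$

Thus $\mathcal T_d(x)$ contains the periods in which arm $d$ must be trimmed. The remaining periods are *indifferent*. Write $a\preceq_x b$ if $a_t\le b_t$ on $\mathcal T_1(x)$, $a_t\ge b_t$ on $\mathcal T_0(x)$, and $a_t=b_t$ elsewhere. Finally, define the effect of treatment on mobility,

$$
\chi_{tu}(x)=P(S_t\ne S_u\mid D=1,X=x)-P(S_t\ne S_u\mid D=0,X=x).
$$

**Theorem 3.1 (Refutability).**

*(a) A compatible model exists if and only if, for almost every $x$, $\mu_1(\mathcal U\mid x)\ge\mu_0(\mathcal U\mid x)$ for every set $\mathcal U$ that is upward closed under $\preceq_x$.*

*(b) Compatibility implies, for all $t,u$ and almost every $x$,*

$$
|\chi_{tu}(x)|\le|\Delta_t(x)|+|\Delta_u(x)|. \tag{3.1}
$$

*For $T=2$ this is also sufficient.*

*(c) Let $\mathcal H\subseteq\{0,1\}^T$ be a nonempty set of possible histories. All history distributions supported on $\mathcal H$ admit a compatible model if and only if no two periods display all four patterns $00,01,10,11$ on $\mathcal H$.*

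Permanent attrition excludes the pattern $01$, so it never refutes Assumption 3.2. Employment histories can. By (3.1), a program that leaves employment rates unchanged at two dates must also leave mobility between them unchanged.

**Remark 1 (State Dependence):** *The index model $S_t(d)=1\{f_t(d,X)+V_t\ge0\}$ satisfies Assumption 3.2 under any serial dependence in $V_t$. Adding $\gamma S_{t-1}(d)$ to the index can break it. Suppose treatment lowers the first-period index and raises $f_2$ by an amount in $(0,\gamma)$. With full-support errors, the second period then has both compliers and defiers.*

## 4 Identification of Sharp Bounds

### 4.1 The General Case

Both assumptions are maintained from here on. Let $A=S(0)S(1)$ be the always-taker history. The shares $\pi_t=E[A_t]=E[\min_d s_t(d,X)]$ are identified, and we assume they are positive. The period-specific and pooled intensive margin effects are

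$$
\beta_t=E[Y_t(1)-Y_t(0)\mid A_t=1],\qquad
\beta=\frac{\sum_t\pi_t\beta_t}{T\bar\pi},\qquad \bar\pi=\frac1T\sum_t\pi_t .
$$

Let $[\beta_L,\beta_U]$ be the identified set for $\beta$. Let $[\beta_L^{\rm per},\beta_U^{\rm per}]$ be the $\pi_t$-weighted average of the intervals that are sharp when each period is observed alone.

A *trimming rule* for arm $d$ is a possibly randomized function $A^d$ of $(X,S(d),S(d)Y(d))$ with values in

$$
\mathcal A_d=\big\{a\in\{0,1\}^T:\ a\le S(d),\ \ a_t=S_t(d)\text{ for }t\notin\mathcal T_d(X)\big\}.
$$

A pair of rules is *balanced* if $A^0$ and $A^1$ have the same distribution given $X$. For a bounded measurable *price* $q(a,x)$, define the identified quantity

$$
J(q;Y)=E\Big[\max_{a\in\mathcal A_1}\{a'Y(1)-q(a,X)\}\Big]
+E\Big[\max_{a\in\mathcal A_0}\{q(a,X)-a'Y(0)\}\Big].
$$

**Proposition 4.1 (Identification).** *The identified set $\Theta$ for $(\beta_1,\dots,\beta_T)$ consists of the vectors with*

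$$
\pi_t\beta_t=E[A^1_tY_t(1)]-E[A^0_tY_t(0)],\qquad t=1,\dots,T,
$$

*for some balanced pair. It is compact and convex. For every $v\in\mathbb R^T$,*

$$
\max_{\Theta}\sum_t v_t\pi_t\beta_t=\inf_q J(q;vY). \tag{4.1}
$$

Conventional trimming equalizes selection rates across arms. Sharp trimming equalizes the distribution of entire histories. For additive prices $q(a,x)=\sum_tq_t(x)a_t$, the problem separates across periods. The infimum of $J(q;Y)$ over these prices is therefore $T\bar\pi\beta_U^{\rm per}$, and the $q_t$ are the familiar trimming thresholds.

**Corollary 4.1.** *Suppose $Y_t$ is continuously distributed given $(X,D,S_t=1)$. Then $\beta_U=\beta_U^{\rm per}$ if and only if the period-by-period quantile trimming rules for the upper bound are balanced.*

The condition requires two distributions on $\{0,1\}^T$ to coincide, whereas quantile trimming only matches their $T$ marginal means.

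### 4.2 Example I: Indifferent Periods

**Corollary 4.2.** *Let $\tilde X$ consist of $X$ and the statuses $S_u$ in all periods that are indifferent at $X$. Assumptions 3.1 and 3.2 hold with $\tilde X$ in place of $X$. If all periods other than $t$ are indifferent almost surely, the one-period bounds with covariates $\tilde X$ are sharp for $\beta_t$.*

For illustration, take $T=2$, no covariates, and a first-period outcome that is uniform on $[0,1]$ independently of the history. For $u\in[0,0.5]$, give the histories $(11,10,01,00)$ the probabilities

$$
\mu_0=(0.5-u,\ u,\ 0.1,\ 0.4),\qquad \mu_1=(0.5-u,\ u+0.1,\ 0.1,\ 0.3).
$$

The conventional interval for $\beta_1$ has width $1/6$ for every $u$. The second period is indifferent, and all first-period compliers have $S_2=0$. The sharp width is $0.2u/(u+0.1)$, which ranges from $0$ to $1/6$.

### 4.3 Example II: Extensive Margin Bounds

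Suppose outcomes are known to lie in $[\underline y,\overline y]$. Let $e_1$ and $e_0$ be the time-averaged shares of compliers and defiers, with $e_0+e_1>0$. Put $\tau=T^{-1}E[S(1)'Y(1)-S(0)'Y(0)]$.

The observable outcomes of these two groups contribute $\tau-\bar\pi\beta$ to their total effect. Their unobservable outcomes can be chosen freely. The sharp interval for the pooled extensive margin effect is thus

$$
\frac1{e_0+e_1}\Big[\tau-\bar\pi\beta_U+e_0\underline y-e_1\overline y,\ \ \tau-\bar\pi\beta_L+e_0\overline y-e_1\underline y\Big].
$$

Every gain at the intensive margin carries over, multiplied by $\bar\pi/(e_0+e_1)$.

## 5 Turnover and the Width of the Sharp Bounds

### 5.1 Definitions and Assumptions

A *spell* of a binary sequence is a maximal run of ones. Let $K_d(a,x)$ count the spells of the subsequence $(a_t)_{t\in\mathcal T_d(x)}$. Define the identified quantities

$$
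\ell_d=\frac1TE\sum_{t\in\mathcal T_d(X)}S_t(d),\qquad
p_d\ell_d=\frac1TE\sum_{t\in\mathcal T_d(X)}S_t(1-d),\qquad
k_d=\frac1TE\,K_d(S(1-d),X).
$$

Here $\ell_d$ is the mass exposed to trimming in arm $d$, and $p_d$ is the fraction retained, set to zero if $\ell_d=0$. The *turnover* $k_d$ is measured in the opposite arm. Indifferent periods enter none of these quantities.

Let $g(z)=z/(e^z-1)$ with $g(0)=1$, so that $\omega(p)=\inf_z\{pz+g(z)\}$. The function $\omega$ is concave and symmetric about $1/2$, with $\omega(0)=0$ and $\omega(1/2)=1$. Set

$$
\Lambda=\sigma\sum_{d=0}^1\sqrt{2k_d\ell_d\,\omega(p_d)} .
$$

**Assumption 5.1 (Transitory Noise).** *$Y(d)=Y^*(d)+\varepsilon(d)$, where for all $t$, $d$ and $\gamma\in\mathbb R$,*

$$
E\big[e^{\gamma\varepsilon_t(d)}\mid X,S(d),Y^*(d),\varepsilon_1(d),\dots,\varepsilon_{t-1}(d)\big]\le e^{\gamma^2\sigma^2/2}.
$$

Bounded or Gaussian classical measurement error is an example. The component $Y^*$ is unrestricted and may drive selection.

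Assumption 5.1 describes the true process and is *not* imposed when computing bounds. Compatible models may still let counterfactual selection depend on past, present and future noise. A star denotes the bound that would be obtained if $Y^*$ were observed instead of $Y$.

### 5.2 The Turnover Bound

Alongside the sharp bounds, we consider prices that add a charge per spell to the usual thresholds:

$$
q(a,x)=\sum_tq_t(x)a_t+c_1K_1(a,x)-c_0K_0(a,x),\qquad c_0,c_1\ge0. \tag{5.1}
$$

Let $T\bar\pi\beta_U^{\rm sp}$ be the infimum of $J(q;Y)$ over these prices. Then $\beta_U\le\beta_U^{\rm sp}\le\beta_U^{\rm per}$.

**Theorem 5.1 (Turnover Bound).** *Under Assumption 5.1, for every $T$,*

$$
0\le\beta_U-\beta_U^*\le\Lambda/\bar\pi,\qquad 0\le\beta_L^*-\beta_L\le\Lambda/\bar\pi .
$$

*Moreover, $\beta_U^{\rm sp}\le\beta_U^{{\rm per}*}+\Lambda/\bar\pi$, and symmetrically for the lower bound. If the noise only has conditional mean zero and conditional variance at most $\sigma^2$, all statements hold with $\omega$ replaced by one.*

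As turnover falls with $\bar\pi$ bounded away from zero, the sharp set approaches the set for the noiseless outcome. This happens, for example, when a fixed horizon is sampled more often, provided Assumption 5.1 continues to hold with the same $\sigma$. If the expected number of spells stays bounded, $\Lambda=O(T^{-1/2})$.

The next result shows that neither the square root nor the function $\omega$ can be improved.

**Theorem 5.2 (Exact Worst Case).** *Replace the moment condition in Assumption 5.1 by the following. The $\varepsilon_t(d)$ are iid over $t$ and independent of $(X,S(d),Y^*(d))$, with any fixed distribution of mean zero and variance $\sigma^2\in(0,\infty)$.*

*Fix $\ell_0^\circ,\ell_1^\circ>0$ with $\ell_0^\circ+\ell_1^\circ\le1$, and $p_0^\circ,p_1^\circ\in(0,1)$. Let $k^\circ_{d,T}\to0$ with $Tk^\circ_{d,T}\to\infty$. Every sequence of data-generating processes with $\ell_d\to\ell_d^\circ$, $p_d\to p_d^\circ$ and $k_d/k^\circ_{d,T}\to1$ satisfies*

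$$
\limsup_{T\to\infty}\ \frac{\bar\pi(\beta_U-\beta_U^*)}{\Lambda}\le1 .
$$

*For some such sequence, the ratio converges to one. The same statements hold for the lower endpoint.*

The one-period trimming correction depends on the tail of the noise distribution. Its worst-case panel counterpart depends only on the variance.

For a sense of scale, take Gaussian noise, constant $Y^*$, and a retained fraction of $0.8$ in one arm. Per unit of exposed mass, the period-by-period correction is $0.280\sigma$. Since $\omega(0.8)\approx0.713$, Theorem 5.1 improves on it when $k_d/\ell_d$ is below about $0.055$. At $k_d/\ell_d=0.01$ it gives $0.119\sigma$. At higher turnover, the period-by-period bound is the better guarantee.

### 5.3 Point Identification in the Limit

Low turnover is not the only way for noise to drop out. A rigid alternating schedule has many spells but leaves little freedom to choose the compliers. The general criterion involves

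$$
\eta=\frac1T\max_{d}\ \sup\ H(A\mid X,S(d)),
$$

where $H$ is conditional Shannon entropy in natural units and the supremum is over compatible models. This quantity depends only on the distribution of $(X,D,S)$.

**Assumption 5.2 (Gaussian Benchmark).** *$Y^*(d)$ is a function of $X$, and $\varepsilon(d)\sim N(0,\sigma^2I_T)$ independently of $(X,S(d))$.*

**Theorem 5.3 (Entropy Criterion).** *Under Assumption 5.2,*

$$
\frac{\sigma\eta^2}{4}\le\bar\pi(\beta_U-\beta_L)\le4\sigma\sqrt{2\eta}.
$$

*Hence, with $\sigma>0$ fixed and $\bar\pi$ bounded away from zero, the width tends to zero if and only if $\eta\to0$.*

The square-root rate also arises in ordinary selection models.

**Proposition 5.1 (Markov Selection).** *Suppose Assumption 5.2 holds without covariates. Let $(S_t(0),S_t(1))$ be a stationary Markov chain on $\{00,01,11\}$ with transition matrix $I+rG$, where $G$ is a fixed generator with positive off-diagonal entries. There are $C_1,C_2>0$, depending only on $G$, such that for all small $r$ and all $T\ge1/r$,*

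$$
C_1\sigma\sqrt r\le\beta_U-\beta_L\le C_2\sigma\sqrt r .
$$

In this model the period-by-period width is a positive constant that depends on neither $r$ nor $T$. The proposition also shows that a long horizon at fixed turnover does not deliver point identification.

## 6 Estimation and Inference

An unrestricted price has $2^T$ values at each $x$. The family (5.1) has $T$ thresholds and two scalars, and each maximum in $J$ takes $O(T)$ operations by two-state dynamic programming. Since every price yields a valid bound, the price can be fitted by any method.

Consider an experiment with known $m$. On an independent training sample, estimate a price $\hat q$ and disjoint sets $\hat{\mathcal T}_0(x),\hat{\mathcal T}_1(x)$. Define $\hat{\mathcal A}_d$ from these sets, and put

$$
\begin{aligned}
\psi^{[U]}&=\frac D{m(X)}\max_{a\in\hat{\mathcal A}_1}\{a'Y-\hat q(a,X)\}
+\frac{1-D}{1-m(X)}\max_{a\in\hat{\mathcal A}_0}\{\hat q(a,X)-a'Y\},\\
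\psi^{[S]}&=\frac D{m(X)}\sum_{t\notin\hat{\mathcal T}_1(X)}S_t+\frac{1-D}{1-m(X)}\sum_{t\in\hat{\mathcal T}_1(X)}S_t .
\end{aligned}
$$

Let $E_n$ denote the average over $n$ iid evaluation units. Define

$$
\hat\beta_U=\frac{E_n[\psi^{[U]}]}{E_n[\psi^{[S]}]},\qquad
\widehat{se}^{\,2}=\frac{E_n[(\psi^{[U]}-\hat\beta_U\psi^{[S]})^2]}{n\,E_n[\psi^{[S]}]^2}.
$$

Conditionally on the training sample, let $\tilde\beta_U=E[\psi^{[U]}]/E[\psi^{[S]}]$ and

$$
\rho_n=\sum_{d,t}E\big[|\Delta_t(X)|\,1\{t\in\mathcal T_d(X)\setminus\hat{\mathcal T}_d(X)\}\big].
$$

**Proposition 6.1.** *Fix $T$. Suppose $Y$ and $\hat q$ are uniformly bounded and $m$ is bounded away from zero and one. Suppose the conditional variance of $\psi^{[U]}-\tilde\beta_U\psi^{[S]}$ is bounded away from zero. If $\rho_n=o_p(n^{-1/2})$, then*

$$
\liminf_{n\to\infty}P\big(\beta_U\le\hat\beta_U+\Phi^{-1}(1-\alpha)\,\widehat{se}\big)\ge1-\alpha,
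$$

*where $\Phi$ is the standard normal distribution function.*

The price need not be consistent, although a poor price makes the bound conservative. Indifferent periods contribute nothing to $\rho_n$. The rate condition holds trivially when directions are known. Otherwise it is a substantive restriction, and we do not claim uniformity near indifference.

## 7 Comparison to Heiler, Kaufmann and Veliyev (2024)

For $T=1$, Proposition 4.1 gives the intensive margin bounds of HKV. Their sharpness result concerns one period's data and assumptions, and nothing here contradicts it. In a randomized experiment, however, maintaining their assumption at several dates amounts to our model for those dates. The tighter bounds then require no further identifying assumption.

HKV test whether an indifferent population exists. Theorem 3.1 provides restrictions on monotonicity itself, and these are tightest near indifference. For example, their unsmoothed boosted-tree estimates put the extensive margin at 0.001 in week 90 and 0.005 in week 135. Taken at face value, these imprecise estimates and (3.1) cap the effect of assignment on mobility between the two weeks at 0.6 percentage points.

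HKV go further on estimation. We have not derived efficiency bounds for the panel model, nor reanalyzed the Job Corps data. The size of the gain there depends on turnover and on how much wage variation is transitory.

## 8 Concluding Remarks

Period-by-period trimming allows a different worst case at each date, although all dates share one counterfactual history. Respecting that history limits the contribution of transitory noise to the square root of turnover, with an exact worst-case constant. Repeated measurement is usually valued for reducing sampling error (McKenzie, 2012). Under sample selection, it can also shrink the identified set.

# Supplementary Appendix

## A Proofs

### A.1 Proof of Theorem 3.1

We use the finite form of Strassen's theorem. Two laws $\mu_0,\mu_1$ on a finite partially ordered set have a coupling supported on $\{a\preceq b\}$ if and only if $\mu_0(\mathcal U)\le\mu_1(\mathcal U)$ for every upward closed $\mathcal U$.

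**(a)** Under Assumption 3.2, the direction of response agrees with the sign of $\Delta_t(x)$, and $P(S_t(0)\ne S_t(1)\mid X=x)=|\Delta_t(x)|$. The assumption is therefore equivalent to $S(0)\preceq_XS(1)$ almost surely. This gives necessity.

For sufficiency, Strassen's theorem gives a nonempty polytope of ordered couplings at each $x$. Its point of least Euclidean norm is measurable in $x$. Draw the histories from that coupling. Then draw each arm's observed outcomes from their identified law given $(X,S(d))$, set unobserved outcomes to zero, and draw $D$ independently given $X$.

**(b)** The indicators $1\{S_t(d)\ne S_u(d)\}$ can differ across $d$ only if treatment changes selection at $t$ or $u$. This gives (3.1).

Now let $T=2$. Exchanging zeros and ones in a period preserves both (3.1) and Assumption 3.2, so we may take $\Delta_1,\Delta_2\ge0$. Under the coordinatewise order there are four nontrivial upward closed sets. The values of $\mu_1-\mu_0$ on them are $\Delta_1$, $\Delta_2$ and $(\Delta_1+\Delta_2\pm\chi_{12})/2$. All are nonnegative, so Strassen's theorem gives a coupling with $S(0)\le S(1)$.

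**(c)** Suppose two periods display all four patterns, and choose one history for each pattern. Let $\mu_0$ be uniform on those with patterns $00,11$, and $\mu_1$ uniform on the other two. Then (3.1) fails.

Conversely, suppose no pair of periods does. Exchange zeros and ones period by period so that $\mathcal H$ contains the zero history. Any two sets $F_t=\{a\in\mathcal H:a_t=1\}$ are then nested or disjoint.

Process these sets in order of increasing size. At $F_t$, couple as much of the still unmatched mass of $\mu_0$ and $\mu_1$ within $F_t$ as possible. Every earlier match lies entirely inside or entirely outside $F_t$. After this step, $F_t\times F_t$ therefore has mass $\min_d\mu_d(F_t)$. Couple any final remainder arbitrarily. In each period, one of the two switching types has probability zero, as required. ∎

### A.2 Proofs of Proposition 4.1 and Corollaries 4.1–4.2

**Step 1: Balanced pairs.** In a compatible model, $A\in\mathcal A_d$ for both $d$. The conditional laws of $A$ given $(X,S(d),S(d)Y(d))$ define a balanced pair that generates the model's effects.

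Conversely, take a balanced pair. Draw $(X,A)$ from the common law of $(X,A^d)$. Conditionally independently, draw each $(S(d),S(d)Y(d))$ from its law given $X$ and $A^d=A$. For $t\notin\mathcal T_0(X)$ we have $S_t(0)=A_t\le S_t(1)$. For $t\notin\mathcal T_1(X)$ we have $S_t(1)=A_t\le S_t(0)$. Every period falls in at least one case. Hence Assumption 3.2 holds and $A=S(0)S(1)$. Complete the model as in Section A.1.

**Step 2: Duality.** Represent a rule by its $2^T$ conditional probabilities. Pairs of rules then form a convex, weak-star compact subset of a product of $L^\infty$ spaces. The effects and the maps $E[q(A^0,X)]-E[q(A^1,X)]$ are affine and weak-star continuous. The latter vanish for all $q$ exactly when the pair is balanced. Thus $\Theta$ is compact and convex.

Consider

$$
\mathcal L=E[(A^1)'(vY(1))-q(A^1,X)]+E[q(A^0,X)-(A^0)'(vY(0))].
$$

Sion's (1958) theorem permits the exchange of maximum and infimum for a function that is continuous and affine in each argument, when both domains are convex and the maximization domain is compact. It applies here with the supremum norm on prices.

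The infimum of $\mathcal L$ over $q$ equals $\sum_tv_t\pi_t\beta_t$ for a balanced pair and $-\infty$ otherwise. Its maximum over rules is $J(q;vY)$. This proves (4.1).

**Step 3: Corollary 4.1.** Every balanced pair has $E[A_t^d\mid X]=\min_js_t(j,X)$. Each $\beta_t$ is therefore at most its one-period upper bound, and the pooled bound is attained only if all these bounds are. By continuity and the Neyman–Pearson lemma, attainment in period $t$ forces $A^d_t$ to equal the quantile rule almost surely. The converse is immediate.

**Step 4: Corollary 4.2.** In an indifferent period, $S_u=S_u(0)=S_u(1)$. Thus $\tilde X$ is a function of $X$ and the potential variables. Conditioning on it preserves independence, the propensity score and monotonicity.

If only period $t$ can be trimmed, the other coordinates of $A^d$ are contained in $\tilde X$, which has the same law given $X$ in both arms. Balance then reduces to $E[A_t^0\mid\tilde X]=E[A_t^1\mid\tilde X]$. This is the one-period problem with covariates $\tilde X$. ∎

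### A.3 A Maximal Inequality

Let $K(a)$ count the spells of $a$. For $c>0$ and $z\in\mathbb R$, put $\theta=\sigma^2z/(2c)$ and

$$
M_n(\theta,c)=\max_{a\in\{0,1\}^n}\Big\{\sum_{t=1}^na_t(\varepsilon_t-\theta)-cK(a)\Big\}.
$$

**Lemma A.1.**

*(a) If $E[e^{\gamma\varepsilon_t}\mid\varepsilon_1,\dots,\varepsilon_{t-1}]\le e^{\gamma^2\sigma^2/2}$ for all $\gamma$ and $t$, then*

$$
E\,M_n(\theta,c)\le\frac{n\sigma^2g(z)}{2c}. \tag{A.1}
$$

*For $z=0$, conditional mean zero and conditional variance at most $\sigma^2$ suffice.*

*(b) Let the $\varepsilon_t$ be iid with mean zero and variance $\sigma^2$. Fix $z$ and let $c\to\infty$. Then (A.1) holds up to a factor $1+o(1)$, uniformly in $n$. If also $n/c^2\to\infty$, the ratio of its two sides tends to one.*

**Step 1: Reflection.** Set $R_0=0$ and

$$
V_t=R_{t-1}+\varepsilon_t-\theta,\quad U_t=(V_t-c)^+,\quad L_t=(-V_t)^+,\quad R_t=V_t-U_t+L_t .
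$$

Then $R_t\in[0,c]$ and

$$
\varepsilon_t-\theta=R_t-R_{t-1}+U_t-L_t. \tag{A.2}
$$

Over any spell, the increments of $R$ sum to at most $c$. Hence $M_n\le\sum_tU_t$.

To obtain equality, set $a_t=1$ exactly when a first $u\ge t$ with $U_u+L_u>0$ exists and has $U_u>0$. Each spell $[i,j]$ of this sequence has $R_{i-1}=0$ and $R_j=c$. The spells contain every $t$ with $U_t>0$ and no $t$ with $L_t>0$. Therefore

$$
M_n(\theta,c)=\sum_{t=1}^nU_t .
$$

**Step 2: Part (a).** Let $\gamma=z/c$ and $f(w)=(e^{\gamma w}-1-\gamma w)/\gamma^2$, with $f(w)=w^2/2$ if $z=0$. The function $f$ is convex and nonnegative, with $f(0)=f'(0)=0$ and $f'(c)=c/g(z)$.

The moment condition implies conditional mean zero and conditional variance at most $\sigma^2$. Since $\theta=\gamma\sigma^2/2$, it also bounds the conditional mean of $e^{\gamma(\varepsilon_t-\theta)}$ by one. Consequently,

$$
Ef(V_t)\le Ef(R_{t-1})+\sigma^2/2 .
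$$

For $z=0$ this uses only the first two moments. Convexity gives $f(V_t)\ge f(R_t)+f'(c)U_t$. Summing over $t$ proves (A.1).

**Step 3: Part (b).** Rescale so that $\sigma=1$, and write $\xi=\varepsilon_1-\theta$. Let $F$ be the $C^2$ function that equals $f$ on $[0,c]$ and has constant second derivative on each side of this interval. Then $F''\le e^{|z|}$, and $F''$ has Lipschitz constant $O(1/c)$.

On $[0,c]$ we have $-\theta f'+f''/2=1/2$. Taylor's theorem and dominated convergence give, uniformly in $w\in[0,c]$,

$$
EF(w+\xi)-F(w)=\tfrac12+O(\theta^2)+O\big(E[\xi^2\min\{1,|\xi|/c\}]\big)=\tfrac12+o(1).
$$

Also, $F(V_t)=F(R_t)+f'(c)U_t+(e^zU_t^2+L_t^2)/2$. Summing yields

$$
EF(R_n)+\frac c{g(z)}\sum_tEU_t+\frac12\sum_tE[e^zU_t^2+L_t^2]=\frac n2(1+o(1)). \tag{A.3}
$$

All terms on the left are nonnegative, which proves the upper bound.

Now suppose $n/c^2\to\infty$. Then $F(R_n)=O(c^2)=o(n)$. By (A.2) and the upper bound,

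$$
\sum_tE[U_t+L_t]=2\sum_tEU_t+n\theta+ER_n=o(n).
$$

Since $U_t+L_t\le|\varepsilon_t-\theta|$, for every $b>0$,

$$
E(U_t+L_t)^2\le b\,E[U_t+L_t]+E[\xi^21\{|\xi|>b\}].
$$

Average over $t$, pass to the limit, and then let $b\to\infty$. The third term of (A.3) is $o(n)$, which proves asymptotic equality. ∎

### A.4 Proof of Theorem 5.1

It suffices to treat upper endpoints, since lower endpoints follow on replacing $Y$ by $-Y$. Conditional Jensen's inequality gives $J(q;Y)\ge J(q;Y^*)$ for every $q$. Hence $\beta_U\ge\beta_U^*$.

For $c_d>0$ and $z_d\in\mathbb R$, put $\theta_d=\sigma^2z_d/(2c_d)$ and

$$
Q_d(a,x)=\theta_d\sum_{t\in\mathcal T_d(x)}a_t+c_dK_d(a,x),\qquad q^\varepsilon=Q_1-Q_0 .
$$

For $a\in\mathcal A_d$, coordinates outside $\mathcal T_d(X)$ equal those of $S(d)$. Their noise contribution has mean zero, and $Q_{1-d}(a,X)=Q_{1-d}(S(d),X)$. Therefore

$$
J(q^\varepsilon;\varepsilon)=\sum_d\bigg(E\max_{a\in\mathcal A_d}\Big\{(2d-1)\!\!\sum_{t\in\mathcal T_d(X)}\!\!a_t\varepsilon_t(d)-Q_d(a,X)\Big\}+T\theta_dp_d\ell_d+Tc_dk_d\bigg).
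$$

Condition on $(X,S(d),Y^*(d))$. From $\mathcal T_d(X)$, delete the periods with $S_t(d)=0$. Every feasible $a$ is zero there, and deleting zeros cannot increase the number of spells. The maximum is thus at most $M_n(\theta_d,c_d)$ for the remaining sequence $(2d-1)\varepsilon_t(d)$. This sequence satisfies the condition of Lemma A.1(a), and its length $n$ has expectation $T\ell_d$. Hence

$$
\frac1TJ(q^\varepsilon;\varepsilon)\le\sum_d\Big(c_dk_d+\frac{\sigma^2\ell_d}{2c_d}\{p_dz_d+g(z_d)\}\Big). \tag{A.4}
$$

The braces are positive because $pz+g(z)=(1-p)g(z)+pg(-z)$. The infimum of the right side over $(c_d,z_d)$ is $\Lambda$.

Subadditivity of the maximum gives

$$
J(q+q^\varepsilon;Y)\le J(q;Y^*)+J(q^\varepsilon;\varepsilon).
$$

Taking the infimum over all $q$ proves the bound on $\beta_U$. If $q$ is additive, then $q+q^\varepsilon$ has the form (5.1). Taking the infimum over additive $q$ proves the bound on $\beta_U^{\rm sp}$. Setting $z_d=0$ gives the version with two moments. ∎

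### A.5 Proof of Theorem 5.2

Rescale so that $\sigma=1$. For $p\in(0,1)$, the function $pz+g(z)$ diverges as $z\to\pm\infty$. It thus has a minimizer $z$, at which $g'(z)=-p$ and $pz+g(z)=\omega(p)>0$. Let $z_d$ be a minimizer for $p_d^\circ$, and set

$$
c_d^2=\frac{\ell_d^\circ\,\omega(p_d^\circ)}{2k^\circ_{d,T}}.
$$

Then $c_d\to\infty$ and $T/c_d^2\to\infty$.

**Step 1: Upper bound.** Repeat the derivation of (A.4) with these values, using Lemma A.1(b). This gives $J(q^\varepsilon;\varepsilon)\le T\Lambda(1+o(1))$. Subadditivity proves the first claim.

**Step 2: The maximizing history.** Drop the index $d$ and the superscript $\circ$. On $\mathbb R\times(0,\infty)$, define the convex functions

$$
\Gamma_T(\alpha,\lambda)=\frac cT\,E\,M_T(\alpha/c,\lambda c).
$$

By Lemma A.1(b), they converge pointwise to $\Gamma(\alpha,\lambda)=g(2\alpha\lambda)/(2\lambda)$.

Let $\hat a$ be the maximizer from Step 1 of the lemma at $(\alpha,\lambda)=(z/2,1)$. Since $\hat a$ is feasible at every other argument, the vector

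$$
-\frac1T\Big(E\sum_t\hat a_t,\ \ c^2EK(\hat a)\Big)
$$

is a subgradient of $\Gamma_T$ there. Each coordinate lies between the corresponding left and right difference quotients of $\Gamma_T$. Letting $T\to\infty$ and then shrinking the increments shows that the vector converges to

$$
\nabla\Gamma(z/2,1)=\Big(g'(z),\ \frac{zg'(z)-g(z)}2\Big)=\Big(-p,\ -\frac{\omega(p)}2\Big).
$$

It follows that

$$
\frac1TE\sum_t\hat a_t\to p,\qquad \frac{c^2}TEK(\hat a)\to\frac{\omega(p)}2,\qquad
\frac cTE[\hat a'\varepsilon]\to\frac{g(z)+pz+\omega(p)}2=\omega(p). \tag{A.5}
$$

**Step 3: The data-generating process.** Let $X$ equal $d$ with probability $\ell_d^\circ$ for $d=0,1$, and a third value otherwise. In the third cell, everyone is always selected. In cell $d$, let $S(d)$ be identically one. Let $S(1-d)$ have the law of the maximizer $\hat a$ for $(z_d,c_d)$ and the noise $(2d-1)\varepsilon$. Set $Y^*=0$, draw the actual noise independently of everything else, and randomize $D$.

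Assumptions 3.1 and 3.2 hold, and $\beta_U^*=0$. For large $T$, there is positive probability that all terms of $(2d-1)\varepsilon$ lie below $\theta_d$, in which case $\hat a=0$. Hence $\mathcal T_d$ contains every period in cell $d$. By (A.5), the quantities $\ell_d$, $p_d$ and $k_d$ behave as required.

In cell $d$, trim arm $d$ by applying the maximizer to $(2d-1)Y(d)$, and trim nothing else. This pair is balanced by construction. Proposition 4.1 and (A.5) give

$$
\bar\pi\beta_U\ge(1+o(1))\sum_d\frac{\ell_d^\circ\,\omega(p_d^\circ)}{c_d}=(1+o(1))\Lambda .
$$

For the lower endpoint, apply the argument to the negated noise. ∎

### A.6 Proofs of Theorem 5.3 and Proposition 5.1

Under Assumption 5.2, $Y^*$ contributes the same amount for every balanced pair, because $E[A_t^d\mid X]$ is fixed. Only the terms $E[(A^d)'\varepsilon(d)]$ vary.

**Lemma A.2.** *Fix a compatible model, an arm $d$, and disjoint nonempty sets of periods $B_1,B_2,\dots$. Let $N_j=\sum_{t\in B_j}A_t$, and let $\nu_j$ be its conditional median given $(X,S(d),N_1,\dots,N_{j-1})$. Under Assumption 5.2,*

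$$
T\bar\pi(\beta_U-\beta_L)\ge\sigma\sum_j|B_j|^{-1/2}E|N_j-\nu_j| .
$$

*Proof.* We construct a balanced pair. Noise in unselected periods serves as independent randomization. The variables $Z_j=\sum_{t\in B_j}\varepsilon_t(d)/(\sigma|B_j|^{1/2})$ are independent standard normal, and independent of $(X,S(d))$.

Recursively, let $\tilde N_j$ be the $\Phi(Z_j)$-quantile of $N_j$ given $(X,S(d))$ and $N_i=\tilde N_i$ for $i<j$. Draw $A^d$ from the law of $A$ given $(X,S(d))$ and $N_j=\tilde N_j$ for all $j$. Then $(X,S(d),A^d)$ has the law of $(X,S(d),A)$. In the other arm, draw $A^{1-d}$ from the law of $A$ given $(X,S(1-d))$, ignoring outcomes. The pair is balanced, and the other arm's noise contributes zero.

Given $(X,S(d))$, the block sums and $A^d$, each noise term in a block has conditional mean equal to the block average. Terms outside the blocks have conditional mean zero. Thus

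$$
E[(A^d)'\varepsilon(d)]=\sigma\sum_j|B_j|^{-1/2}E[\tilde N_jZ_j].
$$

Condition on $(X,S(d),Z_1,\dots,Z_{j-1})$, and let $\tilde\nu_j$ be the value of $\tilde N_j$ at $Z_j=0$, which is a conditional median. We have $(\tilde N_j-\tilde\nu_j)Z_j=|\tilde N_j-\tilde\nu_j||Z_j|$. On each half-line, both factors are nondecreasing in $|Z_j|$. Chebyshev's association inequality gives

$$
E[\tilde N_jZ_j]\ge E|Z_j|\,E|N_j-\nu_j|\ge\tfrac12E|N_j-\nu_j| .
$$

Using $-Z_j$ in the construction reverses the sign of the contribution. Subtracting the two values proves the lemma. ∎

**Theorem 5.3, lower bound.** Apply Lemma A.2 with singleton blocks. Put $u_t=P(A_t=1\mid X,S(d),A_1,\dots,A_{t-1})$, so that $E|N_t-\nu_t|=E\min\{u_t,1-u_t\}$. Binary entropy satisfies $H_b(u)\le2\sqrt{\min\{u,1-u\}}$. Jensen's inequality and the chain rule for entropy give

$$
\bar\pi(\beta_U-\beta_L)\ge\frac\sigma{4T}\sum_tE[H_b(u_t)^2]\ge\frac\sigma4\Big(\frac{H(A\mid X,S(d))}T\Big)^2 .
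$$

Take the supremum over compatible models and arms.

**Theorem 5.3, upper bound.** Take a balanced pair, and let $\kappa$ be the probability mass function of $A^d$ given $(X,S(d))$. For any $\gamma\in\mathbb R$,

$$
E\big[\kappa(A^d)e^{\gamma(A^d)'\varepsilon(d)}\big]\le E\sum_a\kappa(a)e^{\gamma a'\varepsilon(d)}\le e^{\gamma^2\sigma^2T/2}.
$$

The pair corresponds to a compatible model, so $-E\log\kappa(A^d)\le T\eta$. By Jensen's inequality,

$$
\gamma E[(A^d)'\varepsilon(d)]\le T\eta+\gamma^2\sigma^2T/2.
$$

Optimizing over both signs of $\gamma$ gives $|E[(A^d)'\varepsilon(d)]|\le T\sigma\sqrt{2\eta}$. Summing over two arms and two endpoints proves the claim. ∎

**Proposition 5.1.** The stationary distribution is positive and does not depend on $r$. Moreover, $\ell_0=0$ and $k_1\le1/T+O(r)=O(r)$. Theorem 5.1 gives the upper bound.

For the lower bound, apply Lemma A.2 to the true model with $d=1$ and consecutive blocks of length $n=\lfloor1/r\rfloor$. There are at least $T/(2n)$ complete blocks.

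For block $j$, enlarge the conditioning information to include the chain at all dates outside the block's interior. This can only reduce $E|N_j-\nu_j|$. Let $F_j$ be the event that the block begins and ends in state $11$ and has $S_t(1)=1$ throughout. By the Markov property, the conditional law of $N_j$ on $F_j$ is its law given $F_j$. Its median is therefore constant there.

Consider two subevents of $F_j$. In the first, the chain stays in $11$, so $N_j=n$. In the second, it moves to $01$ during the first quarter, returns during the last quarter, and makes no other move, so $N_j\le3n/4$. Both probabilities are bounded away from zero as $r\to0$, because $nr\to1$. Hence $E|N_j-\nu_j|$ is at least a constant multiple of $n$. Lemma A.2 gives a width of at least a constant multiple of $\sigma n^{-1/2}\ge\sigma\sqrt r$. ∎

### A.7 Proof of Proposition 6.1

Condition on the training sample, and take a compatible model attaining $\beta_U$. Its always-taker history belongs to both $\hat{\mathcal A}_0$ and $\hat{\mathcal A}_1$ unless treatment changes selection in some period of $\mathcal T_d(X)\setminus\hat{\mathcal T}_d(X)$. That event has probability at most $\rho_n$.

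Outside this event, evaluate both maxima at $A$. The prices cancel, and boundedness gives

$$
E[\psi^{[U]}]\ge T\bar\pi\beta_U-C\rho_n .
$$

Direct calculation gives $0\le E[\psi^{[S]}]-T\bar\pi\le\rho_n$. Hence $\tilde\beta_U\ge\beta_U-C'\rho_n$.

Finally,

$$
\hat\beta_U-\tilde\beta_U=\frac{E_n[\psi^{[U]}-\tilde\beta_U\psi^{[S]}]}{E_n[\psi^{[S]}]}.
$$

The summands in the numerator are conditionally iid, centered and uniformly bounded, with variance bounded away from zero. The Berry–Esseen theorem and Chebyshev's inequality show that $(\hat\beta_U-\tilde\beta_U)/\widehat{se}$ converges in distribution to $N(0,1)$ and that $\widehat{se}$ has exact order $n^{-1/2}$. Since $\rho_n=o_p(n^{-1/2})$, the coverage statement follows. ∎
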